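\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ftwo}{\mathbb F_2}
\newcommand{\eps}{\epsilon}
\newcommand{\rl}{R^{lin}}
\newcommand{\dl}{D^{lin}}
\newcommand{\rc}{R^{\rightarrow}}
\newcommand{\hb}{\bar h}
\newcommand{\su}{\mathsf s}
\newcommand{\co}{\mathsf c}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\cost}{cost}

\title{A Composition Theorem for Randomized $\mathbb F_2$-Sketches\\ of Total Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the randomized $\ftwo$-sketch complexity $\rl$ of composed functions. Let $f$ be a total Boolean function that depends on all of its $n$ variables, and let $g$ be a total Boolean function such that neither $g^{-1}(0)$ nor $g^{-1}(1)$ is an affine subspace. We show that $\rl(f\circ g)\ge c_\eps\,(n\,\rl(g))^{1-\eps}$ for every $\eps\in(0,1)$. Thus sketching the $n$ copies of $g$ separately is optimal up to a subpolynomial factor. If both level sets of $g$ also have constant density, the bound becomes $\Omega(n\,\rl(g))$, which is tight. The condition that neither level set is affine is necessary.

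It follows that $\rl(f\circ g)\ge c_\eps\,(\rl(f)\,\rl(g))^{1-\eps}$ for all total $f$ and $g$. Kannan, Mossel and Yaroslavtsev proved composition theorems for deterministic sketches with a balanced inner function, and for randomized sketches of recursive majority. Our main tool is a structure theorem for sums of arbitrary independent random vectors over $\ftwo$, which we derive from the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

A linear sketch summarizes a vector by a few randomly chosen linear measurements. Kannan, Mossel and Yaroslavtsev~\cite{KMY16} began the study of such sketches for Boolean functions, with parities as the measurements.

\begin{definition}[$\ftwo$-sketching]
A \emph{sketch} of dimension $D$ and error $\delta$ for $f\colon\ftwo^n\to\ftwo$ is a random pair $(M,\phi)$, with $M\in\ftwo^{D\times n}$ and $\phi\colon\ftwo^D\to\ftwo$, such that $\Pr[\phi(Mx)\ne f(x)]\le\delta$ for every $x$.\footnote{As in~\cite{HLY19}, the decoder $\phi$ may depend on the matrix. This is the version of the model to which the minimax principle applies.} We write $\rl(f)$ for the least dimension of a sketch with error $1/3$, and $\dl(f)$ for the least dimension with error $0$.
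\end{definition}

All functions in this paper are total. For $f\colon\ftwo^n\to\ftwo$ and $g\colon\ftwo^m\to\ftwo$, the composition $f\circ g$ takes $n$ blocks $x_1,\dots,x_n\in\ftwo^m$ to $f(g(x_1),\dots,g(x_n))$. Sketching every block with error $1/(3n)$ gives
\begin{equation}\label{eq:upper}
\rl(f\circ g)=O\big(n\,\rl(g)\log(2n)\big).
\end{equation}
A general sketch could be much smaller, since one parity can involve all the blocks at once. For example, $AND_n\circ AND_m$ has a sketch of dimension $2$.

Two composition theorems appear in~\cite{KMY16}. The first is deterministic: $\dl(f\circ g)\ge\dl(f)\,\dl(g)$ when $g$ is balanced. The second is a randomized lower bound for one family of functions, the recursive majorities, and rests on an analysis of their Fourier spectrum. We ask how far these results extend, and for which functions the blockwise sketch~\eqref{eq:upper} can be beaten. It turns out that a polynomial saving is possible only for the following inner functions.

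\begin{definition}[Degenerate functions]
A function $g\colon\ftwo^m\to\ftwo$ is \emph{degenerate} if $g^{-1}(0)$ or $g^{-1}(1)$ is an affine subspace of $\ftwo^m$. In particular, constant functions are degenerate.
\end{definition}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $c_\eps>0$ with the following property. If $f\colon\ftwo^n\to\ftwo$ depends on all of its variables and $g$ is not degenerate, then
\[
\rl(f\circ g)\ge c_\eps\,\big(n\,\rl(g)\big)^{1-\eps}.
\]
\end{theorem}

Together with~\eqref{eq:upper}, this gives $\rl(f\circ g)=(n\,\rl(g))^{1\pm o(1)}$ for such $f$ and $g$, where $o(1)$ tends to zero as $n\,\rl(g)$ grows. The bound does not involve the block length $m$. It applies even when $f$ is $XOR_n$, $AND_n$ or $OR_n$, whose own sketches have constant size.

When $g$ is roughly balanced there is no loss in the exponent.

\begin{theorem}\label{thm:dense}
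For every $\alpha\in(0,1/2]$ there is $c'_\alpha>0$ with the following property. If $f\colon\ftwo^n\to\ftwo$ depends on all of its variables, $g$ is not degenerate, and $g$ takes each value on at least an $\alpha$ fraction of its inputs, then
\[
\rl(f\circ g)\ge c'_\alpha\, n\,\rl(g).
\]
\end{theorem}

Theorem~\ref{thm:dense} is tight when $f$ is the address function, and both theorems fail for every non-constant degenerate $g$. We do not know whether the $\eps$ in Theorem~\ref{thm:main} can be removed.

\subsection*{Previous work and our results}

\paragraph{The product bound}
Our theorems yield a randomized counterpart of the deterministic inequality in~\cite[Appendix A.2]{KMY16}. At a subpolynomial price it needs no assumption on $g$.

\begin{corollary}\label{cor:product}
For every $\eps\in(0,1)$ and all total $f$ and $g$,
\[
\rl(f\circ g)=\Omega_\eps\Big(\big(\rl(f)\,\rl(g)\big)^{1-\eps}\Big).
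\]
If $g$ is balanced, then $\rl(f\circ g)=\Omega(\rl(f)\,\rl(g))$.
\end{corollary}

To our knowledge no such inequality was known for randomized sketches, even with $g$ balanced. Its analog for randomized decision trees has been studied extensively; see~\cite{AGJ17} and the discussion in~\cite{BGGMY}.

\paragraph{Recursive functions}
Let $g^{\circ k}$ be the $k$-fold composition of $g$ with itself. Let $\rc(f^+)$ be the randomized one-way communication complexity of $f^+(x,y)=f(x+y)$. In~\cite{KMY16} and its later version~\cite{KMSY18}, recursive majority is shown to be essentially as hard as possible for both measures. We determine all base functions with this behavior.

\begin{corollary}\label{cor:recursive}
Let $g\colon\ftwo^m\to\ftwo$ depend on all of its $m\ge2$ variables. If $g$ is $AND_m$, $OR_m$, $XOR_m$ or the negation of $XOR_m$, then $\rl(g^{\circ k})\le2$ for all $k$. For every other such $g$, both $\rl(g^{\circ k})$ and $\rc((g^{\circ k})^+)$ are $\Theta_m(m^k)$.
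\end{corollary}

\paragraph{Sums of independent vectors}
To turn a sketch for $f\circ g$ into a sketch for $g$, we put the real input in one block and random inputs in the others. The random blocks add noise to the sketch. It is not enough to show that little information about the real input survives, because the surviving information need not be linear. We need the noise to erase an entire subspace.

Theorem~\ref{thm:structure} provides this. It implies that for any independent random vectors $Y_1,\dots,Y_n\in\ftwo^D$ there is a subspace $U$ such that $\sum_jY_j$ is $0.01$-close in total variation to a $U$-invariant distribution, while
\[
\sum_{j=1}^n H(Y_j\bmod U)\le C_\eps\, D\,(nD)^\eps .
\]
Modulo $U$ a typical block has low entropy, so a random linear hash compresses it.

Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} also obtain sketches from the invariance of a sum under a subspace. In their setting the number of summands is at least the dimension and the summands are dense. Here $n$ may be far below $D$, and a level set of $g$ may be arbitrarily sparse. We rely instead on the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT}, and on the four-variable argument from its proof. Part~1 of our Lemma~\ref{lem:regularity} is a version, with side information, of a theorem of Cohen and Zakharov~\cite{CZ25}, whose constant was improved by Park~\cite{P26}. Like Cohen and Zakharov, we prove it by induction on a doubling ratio. We include the proof because it also gives the Bogolyubov-type statement in Part~2.

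\paragraph{Other previous work}
Mande, Sanyal and Sherif~\cite{MSS22} proved that composing a total function of $n$ relevant variables with the inner product gadget on $2b$ bits gives one-way complexity $\Omega(n(b-1))$. Our Lemma~\ref{lem:linear} follows their VC-dimension approach. For adaptive randomized parity decision trees, Besselman, G\"o\"os, Guo, Maystre and Yuan~\cite{BGGMY} proved direct sum theorems for lower bounds that come from discrepancy or from product distributions. The rank count in Section~\ref{sec:dense} is close to their argument for the uniform distribution. A composition theorem for the parity kill number is due to O'Donnell, Sun, Tan, Wright and Zhao~\cite{OSTWZ14}. None of these works bounds $\rl(f\circ g)$ in terms of $\rl(g)$ for a general $g$.

\paragraph{Organization}
Section~\ref{sec:prelims} sets up notation and states the results we use. Section~\ref{sec:sums} proves the structure theorem. Section~\ref{sec:applications} proves the results stated above; there the structure theorem is needed only for Theorem~\ref{thm:main} and its corollary. Appendix~\ref{app:tight} contains the examples that show tightness.

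\section{Preliminaries}\label{sec:prelims}

Logarithms are to base $2$ and random variables take finitely many values. Shannon entropy and mutual information are denoted $H$ and $I$. Throughout, $G$ is a finite-dimensional vector space over $\ftwo$. We write $V\le G$ when $V$ is a subspace, and $u_V$ for a uniform element of $V$ that is independent of everything else.

\subsection{Sketches and communication}

We use four standard facts; see~\cite{KMY16,KNR99}.
\begin{itemize}
\item Repetition reduces the error of a sketch from $1/3$ to $\delta$ and multiplies its dimension by $O(\log(1/\delta))$.
\item By the minimax principle, $\rl(g)\le k$ if for each input distribution some sketch of dimension $k$ has average error at most $1/3$.
\item $\rc(f^+)\le\rl(f)$, where $\rc$ allows public coins and error $1/3$.
\item The index problem, in which Alice holds $t\in\ftwo^n$ and Bob holds $i\in[n]$ and must output $t_i$, has randomized one-way complexity $\Omega(n)$.
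\end{itemize}
A degenerate $g$ has $\rl(g)\le2$: test two random linear combinations of the equations that define its affine level set.

\subsection{Sources}

A \emph{source} in $G$ is a random vector $X\in G$ together with a jointly distributed random variable $W$, called its \emph{label}. We refer to the source simply as $X$. Its \emph{entropy} and \emph{deficiency} are
\[
h(X)=H(X\mid W),\qquad \hb(X)=\dim G-h(X).
\]
An ordinary random vector is a source with a constant label. Shifting a source by a function of its label does not affect any quantity below.

The sum of two sources is formed from independent copies of them and carries both labels. The sum of $k$ copies of $X$ is $X^{*k}$. A subspace $V\le G$ splits a source into two parts:
\begin{itemize}
\item $X/V$ is the source in $G/V$ with value $X\bmod V$ and label $W$;
\item $X_V$ is the source in $V$ with value $\Pi X$ and label $(W,X\bmod V)$, where $\Pi$ is any linear projection onto $V$.
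\end{itemize}
By the chain rule,
\begin{equation}\label{eq:split}
h(X)=h(X/V)+h(X_V),\qquad \hb(X)=\hb(X/V)+\hb(X_V).
\end{equation}

\begin{definition}[Invariance defect]
The \emph{defect} of a source $X$ with respect to $V\le G$ is
\[
\Delta(X,V)=\hb(X_V)=\dim V-H(X\mid X\bmod V,\,W)=h(X+u_V)-h(X).
\]
\end{definition}

\begin{fact}\label{fact:defect}
Let $X,Y$ be sources in $G$ and let $U\le V\le G$.
\begin{enumerate}
\item $h(X+Y)\ge h(X)$ and $\Delta(X+Y,V)\le\Delta(X,V)$.
\item $\Delta(X^{*k},U)\le\Delta((X_V)^{*k},U)$.
\item $\Delta(X,V)=\Delta(X,U)+\Delta(X/U,V/U)$.
\item The total variation distance between $(X,W)$ and $(X+u_V,W)$ is at most $\sqrt{\Delta(X,V)}$.
\end{enumerate}
\end{fact}
\begin{proof}
Adding information to a label can only decrease $h$ and increase $\Delta$. Part~1 follows by adding the value of $Y$, and Part~2 by adding the cosets modulo $V$ of all $k$ summands. Part~3 follows from $\Delta(X,V)=\dim V+h(X/V)-h(X)$. The defect is the relative entropy of the two distributions in Part~4, so that part follows from Pinsker's inequality.
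\end{proof}

\subsection{Additive combinatorics}

The entropic Ruzsa distance of two random vectors is $d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. It is symmetric and satisfies the triangle inequality~\cite{GGMT}.

\begin{theorem}[{Polynomial Freiman--Ruzsa~\cite[Theorem 1.8]{GGMT}}]\label{thm:pfr}
For any random vectors $X,Y\in G$ there is $V\le G$ with $d[X;u_V]\le6\,d[X;Y]$.
\end{theorem}

\begin{lemma}[{Entropic Balog--Szemer\'edi--Gowers~\cite[Lemma A.2]{GGMT}}]\label{lem:bsg}
If $A,B\in G$ are jointly distributed and $Z=A+B$, then
\[
\E_{z\sim Z}d\big[(A\mid Z=z);(B\mid Z=z)\big]\le3I(A:B)+2H(Z)-H(A)-H(B).
\]
\end{lemma}

For a source $X$ put
\[
\kappa(X)=h(X^{*2})-h(X)\ge0,\qquad \rho(X,V)=h(X/V)+\Delta(X,V).
\]
Then $\rho(X,V)=2\E_w d[(X\mid W=w);u_V]$. Since $\dim V=h(X)-h(X/V)+\Delta(X,V)$, we also have
\begin{equation}\label{eq:dim}
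|\dim V-h(X)|\le\rho(X,V).
\end{equation}

\begin{corollary}\label{cor:pfr}
For every source $X$ in $G$ there is $V\le G$ with $\rho(X,V)\le14\,\kappa(X)$.
\end{corollary}
\begin{proof}
Write $X(w)$ for $(X\mid W=w)$. For independent labels $w,w'$ we have $\E d[X(w);X(w')]=\kappa(X)$. Fix $w'$ with $\E_w d[X(w);X(w')]\le\kappa(X)$. Some $X(w)$ is within distance $\kappa(X)$ of $X(w')$, so Theorem~\ref{thm:pfr} gives $V$ with $d[X(w');u_V]\le6\kappa(X)$. By the triangle inequality, $\E_w d[X(w);u_V]\le7\kappa(X)$.
\end{proof}

\section{Sums of independent sources over $\mathbb F_2$}\label{sec:sums}

This section proves the following theorem.

\begin{theorem}[Structure theorem]\label{thm:structure}
For every $\eps>0$ there is $C_\eps$ such that the following holds. Let $Y_1,\dots,Y_n$ be sources in $\ftwo^D$, where $D\ge1$, and let $\gamma\in(0,1)$. Then there is a subspace $U\le\ftwo^D$ with
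\[
1.\quad \Delta\Big(\sum_{j\ne i}Y_j,\;U\Big)\le\gamma\ \text{ for every } i\in[n],
\qquad\qquad
2.\quad \sum_{j=1}^n h(Y_j/U)\le C_\eps\,D\Big(\frac{nD}{\gamma}\Big)^{\eps}.
\]
\end{theorem}

We will take $U$ to be a maximal subspace of small defect. Modulo $U$, entropy must nearly double whenever the number of summands doubles, since otherwise Lemma~\ref{lem:period} would enlarge $U$. As no sum has entropy above $D$, this bounds the entropy of the summands.

\subsection{Four copies of a source}

Let $(X_1,W_1),(X_2,W_2),\dots$ be independent copies of a source $X$. The source has two \emph{children}. The \emph{sum} is $X^\su=X^{*2}$. The \emph{conditioned source} $X^\co$ has value $X_1$ and label $(W_1,W_2,X_1+X_2)$. These are the sum and fiber operations of~\cite{GGMT}, and also the two steps of polarization~\cite{A09}. By the chain rule,
\begin{equation}\label{eq:children}
h(X^\su)=h(X)+\kappa(X),\qquad h(X^\co)=h(X)-\kappa(X).
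\end{equation}
A word $w$ over $\{\su,\co\}$, read from left to right, defines a descendant $X^w$.

Put $W=(W_1,\dots,W_4)$, $S=X_1+\dots+X_4$ and
\[
J(X)=I(X_1+X_3:X_1+X_2\mid S,W).
\]
The source $X^{\co\su}$ has value $Z=X_1+X_3$ and label $\Lambda=(W,\,X_1+X_2,\,X_3+X_4)$. Write $Z_\lambda$ for $(Z\mid\Lambda=\lambda)$. The next lemma restates the fibring identity and the endgame of~\cite{GGMT} for sources.

\begin{lemma}\label{lem:four}
For every source $X$:
\begin{enumerate}
\item $2\kappa(X)=\kappa(X^\su)+\kappa(X^\co)+J(X)$.
\item There are subspaces $V_\lambda$ with $\E_{\lambda\sim\Lambda}\rho(Z_\lambda,V_\lambda)\le36\,J(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Part 1.} We have
\[
2h(X^\su)=H(X_1+X_3,\,X_2+X_4\mid W)=H(S\mid W)+H(Z\mid S,W)=h(X^{\su\su})+h(X^{\co\su})+J(X).
\]
Now subtract $2h(X)=h(X^\su)+h(X^\co)$.

\textbf{Part 2.} Condition on $(S,W)$ and apply Lemma~\ref{lem:bsg} to $A=X_1+X_3$ and $B=X_2+X_3$. Their sum is $X_1+X_2$, and $(S,W,A+B)$ carries the same information as $\Lambda$. By the symmetry of the four copies, $A$, $B$ and $A+B$ have the same conditional entropy given $(S,W)$, and $I(A:B\mid S,W)=J(X)$. Hence $\E_\lambda d[Z_\lambda;(B\mid\Lambda=\lambda)]\le3J(X)$. Apply Theorem~\ref{thm:pfr} for each $\lambda$.
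\end{proof}

\subsection{A regularity lemma}

\begin{lemma}\label{lem:regularity}
For every $\eta\in(0,1)$ there is $L=L(\eta)$ such that for every source $X$ in $G$:
\begin{enumerate}
\item Some $V\le G$ satisfies $\dim V\le L\,h(X)$ and $h((X/V)^\co)\le\eta\,h(X)$.
\item Some $V\le G$ satisfies $\codim V\le L\,\hb(X)$ and $\hb((X_V)^\su)\le\eta\,\hb(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the two parts together, using the following dictionary for a source $Y$ and a subspace $V$ of its ambient space.
\begin{center}
\begin{tabular}{l|c|c}
 & Part 1 & Part 2\\ \hline
size $\sigma(Y)$ & $h(Y)$ & $\hb(Y)$\\
reduction $Y[V]$ & $Y/V$ & $Y_V$\\
$\cost(V)$ & $\dim V$ & $\codim V$\\
loss $\ell(Y,V)=\sigma(Y)-\sigma(Y[V])$ & $h(Y_V)$ & $\hb(Y/V)$\\
small child $Y'$ & $Y^\co$ & $Y^\su$\\
large child $Y''$ & $Y^\su$ & $Y^\co$
\end{tabular}
\end{center}
Two successive reductions amount to a single reduction, and their costs add. Put $e(Y)=\sigma(Y')=\sigma(Y)-\kappa(Y)$. By~\eqref{eq:children} and Part~1 of Lemma~\ref{lem:four},
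\begin{equation}\label{eq:e}
\sigma(Y'')=2\sigma(Y)-e(Y),\qquad e(Y')+e(Y'')=2e(Y)+J(Y).
\end{equation}
In particular, each child has size at most $2\sigma(Y)$. We must find $V$ with $\cost(V)\le L\sigma(X)$ and $e(X[V])\le\eta\sigma(X)$. Set
\[
r=\lceil288/\eta\rceil,\qquad q=2^r,\qquad \theta=\frac{\eta}{8q},\qquad L=\frac{2q^2}{\theta},\qquad \xi=\frac{\eta}{2}\,\sigma(X).
\]

\paragraph{Step 1: choosing the subspace.}
Let $Y$ be a source in a space $G'$. Let $\mathbf Y=(Y_1,\dots,Y_q)$ consist of independent copies of $Y$, and let $W$ collect their labels. For a word $w$ of length at most $r$, the descendant $Y^w$ can be realized with value $a_w$ and label $(W,B_w)$. Here $a_w$ is an $\ftwo$-linear combination of $Y_1,\dots,Y_q$, and $B_w$ is a list of such combinations. By induction on $|w|$, their coefficient vectors depend only on $w$ and are together linearly independent. Define
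\[
\Psi_w(Y)=\begin{cases}
H(a_w,B_w\mid W)&\text{in Part 1,}\\
(q-|B_w|)\dim G'-H(\mathbf Y\mid B_w,W)&\text{in Part 2.}
\end{cases}
\]
In both parts $0\le\Psi_w(Y)\le q\sigma(Y)$. In Part~2 the upper bound follows from $H(\mathbf Y\mid B_w,W)\ge qh(Y)-|B_w|\dim G'$.

We claim that
\begin{equation}\label{eq:drop}
\Psi_w(Y)-\Psi_w(Y[V])\ge\ell(Y^w,V)\ge0 .
\end{equation}
In Part~1 the difference equals
\[
H(a_w,B_w\mid a_w\bmod V,\,B_w\bmod V,\,W)\ \ge\ H(a_w\mid a_w\bmod V,\,B_w,W)=\ell(Y^w,V).
\]
In Part~2 it equals
\[
(q-|B_w|)\codim V-H(\mathbf Y\bmod V\mid B_w,W)\ \ge\ \codim V-H(a_w\bmod V\mid B_w,W)=\ell(Y^w,V).
\]
For the last inequality, complete the coefficient vectors of $a_w$ and $B_w$ to a basis of $\ftwo^q$. Each of the $q-|B_w|-1$ new combinations has entropy at most $\codim V$ modulo $V$.

Let $\Psi=\sum_{|w|\le r}\Psi_w$, so that $0\le\Psi\le2q^2\sigma$. Choose $V_0$ to minimize $\Psi(X[V_0])+\theta\cost(V_0)$, and put $X_0=X[V_0]$. Comparison with the subspace of cost zero gives $\cost(V_0)\le L\sigma(X)$. Minimality and~\eqref{eq:drop} give
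\begin{equation}\label{eq:regular}
\ell(X_0^w,V)\le\theta\cost(V)
\end{equation}
for all $|w|\le r$ and all subspaces $V$ of the ambient space of $X_0$. It remains to bound $e(X_0)$.

\paragraph{Step 2: the small child.}
Let $Y=X_0^w$ with $|w|<r$. We show that
\begin{equation}\label{eq:small}
e(Y')\le72\,J(Y)+\xi .
\end{equation}
Apply Part~2 of Lemma~\ref{lem:four} to four copies $Y_1,\dots,Y_4$ of $Y$. Let $T$, with label $W_T$, be a copy of $Y'$ independent of these four copies.

In Part~1, $Y_1$ with label $(W_1,W_2,Y_1+Y_2)$ is another copy of $Y'$. The rest of $\Lambda$ is independent of both copies. Therefore
\[
e(Y')=H(T\mid T+Y_1,W_T,\Lambda)\le H(T\mid T\bmod V_\Lambda,\,W_T,\Lambda)+H(Y_1\bmod V_\Lambda\mid\Lambda).
\]
The first term is $\E_\lambda\ell(Y',V_\lambda)$. Given $\Lambda$, the vectors $Y_1$ and $Y_3$ are independent, so the second term is at most $\E_\lambda h(Z_\lambda/V_\lambda)$.

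In Part~2, $Z=Y_1+Y_3$ with label $(W_1,W_3)$ is another copy of $Y'$. Enlarging this label to $\Lambda$ can only increase deficiency. By~\eqref{eq:split} and Part~1 of Fact~\ref{fact:defect},
\[
e(Y')\le\E_\lambda\hb(T+Z_\lambda)\le\E_\lambda\big[\hb(T/V_\lambda)+\Delta(Z_\lambda,V_\lambda)\big].
\]

In both parts we obtain $e(Y')\le\E_\lambda\ell(Y',V_\lambda)+36J(Y)$. By~\eqref{eq:dim},
\[
\E_\lambda\cost(V_\lambda)\le\sigma(Y^{\co\su})+36J(Y)\le4q\sigma(X)+36J(Y).
\]
Now~\eqref{eq:small} follows from~\eqref{eq:regular}, because $\theta\le1$ and $4q\theta\sigma(X)=\xi$.

\paragraph{Step 3: induction.}
Let $\beta_t=(1+t/144)^{-1}$. We show by induction on $t=0,\dots,r$ that
\[
e(X_0^w)\le\beta_t\,\sigma(X_0^w)+\xi\qquad\text{whenever }|w|\le r-t .
\]
The case $t=0$ holds because $e\le\sigma$. Assume the claim for $t<r$, and let $Y=X_0^w$ with $|w|\le r-t-1$. The hypothesis for the two children reads
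\[
e(Y')\le\beta_te(Y)+\xi,\qquad e(Y'')\le\beta_t\big(2\sigma(Y)-e(Y)\big)+\xi .
\]
Averaging the first inequality and~\eqref{eq:small}, with weights $\frac{71}{72}$ and $\frac1{72}$, gives
\[
e(Y')\le J(Y)+\tfrac{71}{72}\beta_te(Y)+\xi.
\]
Substitute these bounds on $e(Y')$ and $e(Y'')$ into~\eqref{eq:e}. The term $J(Y)$ cancels, leaving
\[
(1+\beta_t/144)\,e(Y)\le\beta_t\sigma(Y)+\xi.
\]
Since $\beta_t/(1+\beta_t/144)=\beta_{t+1}$, the claim holds for $t+1$.

Taking $t=r$, we get $e(X_0)\le\frac{144}{r}\sigma(X)+\xi\le\eta\sigma(X)$.
\end{proof}

\subsection{Slow growth yields an invariant subspace}

\begin{lemma}\label{lem:period}
For every $\eps\in(0,1)$ there is $C$ such that the following holds. Let $X$ be a source in a space of dimension at most $D$, with $h(X)>0$ and $h(X^{*2})\le(2-\eps)h(X)$. Then for every $\tau\in(0,1)$ there are a subspace $U\ne\{0\}$ and a positive integer $k\le C(D/\tau)^\eps$ with $\Delta(X^{*k},U)\le\tau$.
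\end{lemma}
\begin{proof}
Set
\[
L_1=L(\eps/2),\qquad \eta=2^{-1/\eps}\le\tfrac12,\qquad L_2=L(\eta),\qquad \zeta=\frac1{28(1+2L_2)}.
\]
Part~1 of Lemma~\ref{lem:regularity} gives $V$ with $\dim V\le L_1h(X)$ and $h((X/V)^\co)\le\frac\eps2h(X)$. By~\eqref{eq:children} and the chain rule,
\[
\eps\,h(X)\le h(X^\co)\le h(X_V)+h((X/V)^\co).
\]
Thus $b=h(X_V)$ satisfies $b\ge\frac\eps2h(X)>0$ and $\dim V\le2L_1b/\eps$.

The numbers $h((X_V)^{*2^j})$, $j\ge0$, are non-decreasing and lie in $[b,\dim V]$. So for some $j\le2L_1/(\eps\zeta)$ and $t=2^j$ we have $\kappa((X_V)^{*t})\le\zeta b$. Put $b_0=14\zeta b$. Corollary~\ref{cor:pfr} gives $U_0\le V$ with $\rho((X_V)^{*t},U_0)\le b_0$. By~\eqref{eq:dim} and Part~2 of Fact~\ref{fact:defect},
\[
\dim U_0\ge b-b_0,\qquad \Delta(X^{*t},U_0)\le b_0 .
\]

We now reduce the defect. Suppose that $\Delta(X^{*t2^i},U_i)\le\eta^ib_0$. This defect is the deficiency of the source $(X^{*t2^i})_{U_i}$ in $U_i$. Apply Part~2 of Lemma~\ref{lem:regularity} to that source, and then Part~2 of Fact~\ref{fact:defect}. We get a subspace $U_{i+1}\le U_i$ with
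\[
\dim U_{i+1}\ge\dim U_i-L_2\eta^ib_0,\qquad \Delta(X^{*t2^{i+1}},U_{i+1})\le\eta^{i+1}b_0 .
\]
For every $i$ we have $\dim U_i\ge b-(1+2L_2)b_0=b/2>0$.

Stop at $i=\lceil\eps\log(D/\tau)\rceil$. Since $b_0\le D$, the defect is then at most $\tau$. The number of summands is $k=t2^i\le2t(D/\tau)^\eps$, and $t$ is bounded in terms of $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

\begin{proof}
It suffices to treat $\eps\le1/2$ and to obtain the exponent $4\eps$. By adding sources that are identically zero, we may assume that $n$ is a power of two. Let $N_i=\sum_{j\ne i}Y_j$ and $\tau=\gamma/D$.

Let $U$ have the largest dimension among the subspaces that satisfy $\Delta(N_i,U)\le\tau\dim U$ for all $i$. The zero subspace is one of these, so $U$ exists, and it satisfies the first conclusion. By Part~3 of Fact~\ref{fact:defect} and maximality,
\begin{equation}\label{eq:maximal}
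\text{no nonzero } U'\le\ftwo^D/U \text{ satisfies } \Delta(N_i/U,U')\le\tau \text{ for all } i.
\end{equation}

With $C$ from Lemma~\ref{lem:period}, put $k_0=C(2D/\tau)^\eps$ and $K_0=(k_0+1)^2+2/\eps$. Consider a partition of $[n]$ into an even number $K\ge K_0$ of groups. Let $S_v$ be the sum of the sources $Y_j/U$ in group $v$. Let $a$ be the average of $h(S_v)$ over the groups, and let $a'$ be the average of $h(S_v+S_{v'})$ over pairs of distinct groups. We claim that
\begin{equation}\label{eq:growth}
a'\ge2(1-\eps)\,a .
\end{equation}

Suppose not, so that in particular $a>0$. Let $X$ be the source that picks a uniform group $v$, samples $S_v$, and adds $v$ to the label. Then $h(X)=a$ and
\[
h(X^{*2})\le a'+2a/K\le(2-\eps)a.
\]
Lemma~\ref{lem:period} gives a nonzero $U'$ and $k\le k_0$ such that
\[
\E_{v_1,\dots,v_k}\Delta(S_{v_1}+\dots+S_{v_k},\,U')=\Delta(X^{*k},U')\le\tau/2,
\]
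where $v_1,\dots,v_k$ are independent and uniform.

Fix $i$. With probability at least $1-\binom{k+1}2/K\ge1/2$, the groups $v_1,\dots,v_k$ are distinct and none contains $i$. Hence some such choice has defect at most $\tau$. The source $N_i/U$ is that sum plus further independent summands, so $\Delta(N_i/U,U')\le\tau$ by Part~1 of Fact~\ref{fact:defect}. This holds for every $i$, which contradicts~\eqref{eq:maximal} and proves~\eqref{eq:growth}.

Call $\sum_vh(S_v)=Ka$ the \emph{weight} of the partition. Merging the groups along a uniformly random perfect matching gives expected weight $Ka'/2\ge(1-\eps)Ka$. So some matching halves the number of groups and keeps a $1-\eps$ fraction of the weight.

Start from singletons and merge in this way until fewer than $K_0$ groups remain. This takes at most $\log n$ rounds, and the final weight is at most $K_0D$. Therefore
\[
\sum_jh(Y_j/U)\le(1-\eps)^{-\log n}K_0D\le n^{2\eps}K_0D .
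\]
Since $K_0=O_\eps((D^2/\gamma)^{2\eps})$, the right side is $O_\eps(D\,(nD/\gamma)^{4\eps})$.
\end{proof}

\section{Applications to composition}\label{sec:applications}

In Sections~\ref{sec:linear}--\ref{sec:dense}, the function $f$ depends on all of its $n$ variables and $g\colon\ftwo^m\to\ftwo$ is not degenerate. Let $A_b=g^{-1}(b)$. Both sets are nonempty. We may assume $|A_0|\ge2^{m-1}$, since negating $g$ and all inputs of $f$ leaves $f\circ g$ unchanged.

For each $i\in[n]$ fix bits $z^i_j$, $j\ne i$, and a bit $b_i$ such that
\[
f(z^i_1,\dots,z^i_{i-1},\,t,\,z^i_{i+1},\dots,z^i_n)=t+b_i\qquad\text{for both }t\in\ftwo .
\]

\subsection{A linear lower bound}\label{sec:linear}

\begin{lemma}\label{lem:linear}
$\rl(f\circ g)\ge\rc((f\circ g)^+)=\Omega(n)$.
\end{lemma}
\begin{proof}
As $A_1$ is not affine, it contains points $x,y,p$ with $x+y+p\notin A_1$. Let $v=x+y$, which is nonzero, and partition $\ftwo^m$ into pairs with difference $v$. The pair $\{x,y\}$ lies inside $A_1$. Since $|A_0|\ge|A_1|$, some pair lies inside $A_0$. So for each $b\in\ftwo$ there is $p_b$ with $g(p_b)=g(p_b+v)=b$, whereas $g(p)=1$ and $g(p+v)=0$.

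Given an instance $(t,i)$ of the index problem, Alice forms $(t_1v,\dots,t_nv)$. Bob puts $p$ in block $i$ and $p_{z^i_j}$ in each block $j\ne i$. The value of $f\circ g$ on the sum of these inputs is $t_i+1+b_i$, from which Bob recovers $t_i$.
\end{proof}

\subsection{Hiding one block in noise}\label{sec:noise}

Let $(M,\phi)$ be a sketch for $f\circ g$ with error $1/100$ and dimension $D=O(\rl(f\circ g))$. By Lemma~\ref{lem:linear}, $n=O(D)$. Split $M$ into blocks $M_1,\dots,M_n\in\ftwo^{D\times m}$.

The value $z^i_j$ required in block $j$ changes with $i$, but we need noise that does not. The following coupling provides it. Let $\mu$ be any distribution on $A_1$. Draw $X\sim\mu$ and an independent uniform $X'\in A_0$, and give $X$ the label $W=X+X'$. Then
\begin{equation}\label{eq:coupling}
g(X)=1,\qquad g(X+W)=0,\qquad I(X:W)=H(W)-\log|A_0|\le1 .
\end{equation}

Let $(X_j,W_j)$, $j\in[n]$, be copies of $(X,W)$, independent of each other and of the sketch. Put an input $x$ in block $i$, and put $X_j+(1+z^i_j)W_j$ in each block $j\ne i$. Then $f\circ g$ takes the value $g(x)+b_i$. Define
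\[
N_i=\sum_{j\ne i}M_jX_j,\qquad
\phi_i(y)=b_i+\phi\Big(y+\sum_{j\ne i}(1+z^i_j)M_jW_j\Big).
\]
Correctness of the sketch gives
\begin{equation}\label{eq:correct}
\Pr\big[\phi_i(M_ix+N_i)\ne g(x)\big]\le1/100\qquad\text{for all } i \text{ and } x .
\end{equation}
For fixed $(M,\phi)$, we view $Y_j=M_jX_j$ as a source with label $W_j$. Then $N_i$ is the source $\sum_{j\ne i}Y_j$, and the function $\phi_i$ is determined by its label.

\subsection{General inner functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a distribution $\pi$ on $\ftwo^m$. We construct a sketch for $g$ with small average error under $\pi$. If $\pi(A_1)=0$, the constant $0$ suffices. Otherwise let $\mu$ be $\pi$ conditioned on $A_1$, and use the construction of Section~\ref{sec:noise}.

\paragraph{A linear map of low entropy.}
For each $M$, let $U=U(M)$ be the subspace given by Theorem~\ref{thm:structure} for $Y_1,\dots,Y_n$ with $\gamma=10^{-4}$. By Part~4 of Fact~\ref{fact:defect}, replacing $N_i$ with $N_i+u_U$ increases the error in~\eqref{eq:correct} by at most $1/100$.

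Choose $i$ uniformly. Fix a representative $\tilde y$ of each coset $y\in\ftwo^D/U$, and define
\[
\Gamma x=M_ix\bmod U,\qquad \psi(y)=\phi_i(\tilde y+N_i+u_U).
\]
The linear map $\Gamma$ and the function $\psi$ are sampled without reference to $x$. For $y=\Gamma x$, the vectors $\tilde y+u_U$ and $M_ix+u_U$ have the same distribution given all other random choices. So for every $x$,
\[
\Pr[\psi(\Gamma x)\ne g(x)]\le2/100 .
\]

The rank of $\Gamma$ may be large, but the image $\Gamma\mu$ of the distribution $\mu$ has low entropy. Indeed, $H(\Gamma\mu)\le h(Y_i/U)+1$ by~\eqref{eq:coupling}, and therefore
\[
\E_\Gamma H(\Gamma\mu)\le t,\qquad\text{where } t=1+\frac{C_\eps D\,(10^4nD)^\eps}{n}.
\]

\paragraph{Hashing.}
Let $\mathcal L$ be the set of points that have probability at least $2^{-100t}$ under $\Gamma\mu$. Then $|\mathcal L|\le2^{100t}$. Markov's inequality, applied to the logarithm of the inverse probability of $\Gamma x$, gives
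\[
\Pr_{\Gamma,\;x\sim\mu}[\Gamma x\notin\mathcal L]\le1/100.
\]
Let $Q$ be a uniformly random linear map from $\ftwo^D/U$ to $\ftwo^{\lceil100t\rceil+7}$. Our sketch is $Q\Gamma x$. If exactly one $y\in\mathcal L$ satisfies $Qy=Q\Gamma x$, the decoder outputs $\psi(y)$. Otherwise it outputs $0$.

The probability that some $y\in\mathcal L\setminus\{\Gamma x\}$ satisfies $Qy=Q\Gamma x$ is at most $2^{-7}$. Outside this event, an error requires either that $\psi(\Gamma x)\ne g(x)$, or that $x\in A_1$ and $\Gamma x\notin\mathcal L$. So the average error under $\pi$ is at most $4/100$.

The number $t$ does not depend on $\pi$. By the minimax principle, $\rl(g)\le100t+8$. Using $n=O(D)$, we conclude that
\[
n\,\rl(g)=O_\eps\big(D^{1+2\eps}\big).
\]
Since $D=O(\rl(f\circ g))$ and $1/(1+2\eps)\ge1-2\eps$, replacing $\eps$ by $\eps/2$ proves the theorem.
\end{proof}

\subsection{Dense inner functions}\label{sec:dense}

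When both level sets are dense, a rank count finds a subspace on which the noise has constant defect. We estimate the remaining signal by sampling characters, in the spirit of~\cite{G97,MO09}. The sampling distribution must depend only on the noise, so that the sketch stays non-adaptive.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Use Section~\ref{sec:noise} with $\mu$ uniform on $A_1$. By~\eqref{eq:coupling}, the source $X$ has deficiency at most $s=1+\log(1/\alpha)$.

\paragraph{Counting ranks.}
Fix $M$ and let $E_i$ be the image of $M_i$. Put
\[
F_i=\sum_{j<i}E_j,\qquad V_i=E_i\cap F_i,\qquad r_i=\dim E_i-\dim V_i,\qquad P_i=\sum_{j<i}Y_j .
\]
Then $\sum_ir_i=\dim F_{n+1}\le D$. By Part~1 of Fact~\ref{fact:defect} and~\eqref{eq:split},
\[
\Delta(P_{i+1},E_i)\le\Delta(Y_i,E_i)=\hb(X/\ker M_i)\le s.
\]
Since $P_i\in F_i$, its cosets modulo $E_i$ and modulo $V_i$ determine each other. Hence
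\[
h(P_i)+\Delta(P_i,V_i)+r_i=h(P_i+u_{E_i})=h(P_{i+1}+u_{E_i})\le h(P_{i+1})+s .
\]
Sum over $i$ and use $h(P_{n+1})\le\dim F_{n+1}=\sum_ir_i$. This gives
\begin{equation}\label{eq:densedefect}
\sum_i\Delta(N_i,V_i)\le\sum_i\Delta(P_i,V_i)\le sn .
\end{equation}

\paragraph{The sketch.}
Sample $(M,\phi)$ and a uniform $i$. Let $V=V_i$ and let $\Pi$ be a linear projection onto $V$. Sample also the label of $N_i$ and the vector $y_0=N_i+\Pi N_i$, which encodes $N_i\bmod V$. Let $\nu$ be the conditional density of $\Pi N_i$ given these choices, relative to the uniform measure on $V$. All norms, convolutions and Fourier coefficients below refer to this measure. By~\eqref{eq:densedefect}, the quantity $\E_{v\in V}[\nu(v)\log\nu(v)]$ has expectation at most $s$.

The first part of the sketch is $y=M_ix+\Pi M_ix$, a linear function of $x$ of rank $r_i$. From it the decoder learns the function
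\[
\psi\colon V\to\{0,1\},\qquad \psi(v)=\phi_i(y+y_0+v).
\]
Write $v_x=\Pi M_ix$. The conditional probability that $\phi_i(M_ix+N_i)=1$ is $(\psi*\nu)(v_x)$. Thus~\eqref{eq:correct} says that
\[
\E\big|(\psi*\nu)(v_x)-g(x)\big|\le1/100 .
\]

Let $K=2^{100(s+1)}$ and $\nu'=\nu\cdot\mathbf 1[\nu\le K]$. Since $a\log a\ge-1$ for all $a\ge0$, the expected value of $\|\nu-\nu'\|_1$ is at most $(s+1)/\log K=1/100$. Also $\|\nu'\|_2^2\le K$.

It remains to estimate $(\psi*\nu')(v_x)$. If $\nu'=0$, the estimate is $0$. Otherwise draw a character $\chi$ of $V$ with probability $\widehat{\nu'}(\chi)^2/\|\nu'\|_2^2$. This distribution does not depend on $x$, and $\chi(v_x)$ is determined by one parity of $x$. The decoder can compute
\[
\|\nu'\|_2^2\;\frac{\widehat\psi(\chi)}{\widehat{\nu'}(\chi)}\;\chi(v_x).
\]
This number has mean $(\psi*\nu')(v_x)$, and by Parseval's identity its second moment is at most $\|\nu'\|_2^2\|\psi\|_2^2\le K$. The second part of the sketch consists of $\lceil10^4K\rceil$ independent parities of this kind. The average of the resulting estimates has expected absolute error at most $1/100$.

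Altogether, the average differs from $g(x)$ by at most $3/100$ in expectation. Thresholding it at $1/2$ errs with probability at most $6/100$. We give up if $r_i>100D/n$, which happens with probability at most $1/100$. The total error is below $1/3$ for every $x$, so
\[
\rl(g)\le100D/n+\lceil10^4K\rceil .
\]
As $K$ depends only on $\alpha$ and $n=O(D)$, we get $n\,\rl(g)=O_\alpha(D)$.
\end{proof}

\subsection{The product bound and recursive functions}

If $g$ is not constant, choose $p_0\in g^{-1}(0)$ and $p_1\in g^{-1}(1)$. The affine substitution $x_j=p_0+t_j(p_0+p_1)$ turns $f\circ g$ into $f$. In particular, $\rl(f\circ g)\ge\rl(f)$.

\begin{proof}[Proof of Corollary~\ref{cor:product}]
If $f$ or $g$ is constant, then $\rl(f)\,\rl(g)=0$. If $g$ is degenerate and not constant, then $\rl(f\circ g)\ge\rl(f)\ge\frac12\rl(f)\,\rl(g)$. Otherwise, delete the irrelevant variables of $f$. The number that remain is at least $\rl(f)$, and Theorems~\ref{thm:main} and~\ref{thm:dense} give the two bounds.
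\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recursive}]
For the four listed functions, every $g^{\circ k}$ is degenerate. For any other $g$ we show that $g\circ g$ is not degenerate. The function $g^{\circ(k-2)}$ depends on all of its $m^{k-2}$ variables, so Lemma~\ref{lem:linear} then gives the lower bound $\Omega(m^{k-2})$ for $k\ge2$. The upper bound $m^k$ is trivial.

Suppose that $(g\circ g)^{-1}(b)$ is affine. By the substitution above, $g^{-1}(b)$ is affine. If $g^{-1}(1+b)$ is affine too, the two sets are parallel hyperplanes, and $g$ is $XOR_m$ or its negation. So assume that $g^{-1}(1+b)$ is not affine.

Take $y\in g^{-1}(b)$ and $j\in[m]$. Since $g^{-1}(b)$ is affine and $g$ depends on its $j$-th variable, flipping $y_j$ changes the value of $g$. Fix each block $l\ne j$ of $g\circ g$ to a point of $g^{-1}(y_l)$. The resulting slice of $(g\circ g)^{-1}(b)$ is $g^{-1}(y_j)$. This slice is affine, so $y_j=b$. Therefore $g^{-1}(b)=\{(b,\dots,b)\}$, and $g$ is $AND_m$ or $OR_m$.
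\end{proof}

\appendix

\section{Tightness of the results}\label{app:tight}

\paragraph{Degenerate inner functions.}
If $g^{-1}(1)$ is affine, so is $(AND_n\circ g)^{-1}(1)$. If $g^{-1}(0)$ is affine, so is $(OR_n\circ g)^{-1}(0)$. In either case the composition has a sketch of dimension $2$ for every $n$. Hence, among non-constant inner functions, Theorem~\ref{thm:main} covers exactly those for which its conclusion can hold.

\paragraph{The bound $n\,\rl(g)$ is attained.}
Let $f$ be the address function with $k$ address bits and $2^k$ data bits, so that $n=k+2^k$. Sketch each data block with error $1/6$ and each address block with error $1/(6k)$. The decoder uses only one data block, so the total error is at most $1/3$. The dimension is $O((2^k+k\log(2k))\,\rl(g))=O(n\,\rl(g))$, for every $g$.

\paragraph{The logarithm in~\eqref{eq:upper} can be necessary.}
For $n\ge4$, $x_0\in\ftwo$ and $x\in\ftwo^n$, let $g(x_0,x)=x_0+\mathbf 1[x=0]$. This function is balanced and not degenerate, and $\rl(g)\le3$. With $x_0=0$ in every block, $(OR_n\circ g)^+$ asks whether any of $n$ pairs of strings are equal. Sa\u{g}lam and Tardos~\cite{ST13} proved that this problem needs $\Omega(n\log n)$ bits of one-way communication. So $\rl(OR_n\circ g)=\Theta(n\,\rl(g)\log n)$.

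\paragraph{The structure theorem must lose a growing factor.}
Let $D$ be large, let $n=\lfloor D/100\rfloor$, and let each $Y_j$ be a uniformly random unit vector in $\ftwo^D$. The sum $N_i=\sum_{j\ne i}Y_j$ has Hamming weight at most $D/100$, so $h(N_i)\le D/10$. If $U$ satisfies the first conclusion of Theorem~\ref{thm:structure}, then $\dim U\le h(N_i)+\gamma\le D/2$.

The unit vectors span $\ftwo^D/U$, so they occupy at least $D/2$ cosets. All but at most one of these cosets have probability between $1/D$ and $1/2$. Thus $h(Y_j/U)=\Omega(\log D)$ and $\sum_jh(Y_j/U)=\Omega(D\log D)$. The second conclusion of Theorem~\ref{thm:structure} therefore cannot be improved to $O(D)$.

\end{document}
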